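# ADAPTIVE WAVELET METHODS FOR LINEAR INVERSE PROBLEMS WITHOUT VAGUELETTES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $f$ from $Kf$ observed in Gaussian white noise, for a known bounded linear operator $K$. Cohen, Hoffmann and Reiß attained the minimax rate on a critical line of Besov balls when $K$ is self-adjoint, elliptic, and has further Sobolev and Besov mapping properties. We show that ellipticity alone suffices. One fine-to-coarse sweep of Galerkin inversions and thresholdings attains the classical rates adaptively, without logarithmic loss, on all wavelet Besov balls with $s>d(1/p-1/2)_+$. For an arbitrary bounded $K$, we prove that a one-sided stability inequality is necessary and sufficient for a thresholding oracle inequality to hold at all confidence levels. The estimator is then an iterative thresholding scheme whose preconditioner comes from Parrott's completion theorem. Finally, we construct elliptic operators for which every linear inversion followed by fixed coordinatewise shrinkage loses a power of the noise level.

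**Key words.** statistical inverse problems, Galerkin methods, iterative thresholding, oracle inequalities, Besov spaces, minimax estimation

**AMS subject classifications.** 65J20, 62G05, 47A20

## 1. Introduction.

**1.1. Statistical model.** Let $\Omega$ be a bounded domain of $\mathbb R^d$ or the torus, and let $K$ be a known bounded linear operator from $L^2(\Omega)$ into $Y=L^2(\Omega')$. The unknown $f$ is to be estimated from

$$g_\varepsilon=Kf+\varepsilon\dot W,\qquad 0<\varepsilon\le 1/2. \tag{1.1}$$

The noise level is known. The variables $\langle\dot W,v\rangle$, $v\in Y$, are jointly Gaussian and centered, with covariance given by the scalar product. The loss is the squared $L^2$ distance, and $t>0$ denotes the degree of ill-posedness.

**1.2. Wavelet-vaguelette decomposition.** Donoho [7] showed that wavelet thresholding extends to (1.1) when each wavelet coefficient of $f$ can be read from $Kf$ through a test function, called a vaguelette. A variant was studied in [1]. In dimension one, Johnstone and Paul [12] obtained by this approach the exact adaptive rates in the dense, critical and sparse zones of Besov parameters, with a mild restriction when $p<2$. Hohage and Miller [11] analyzed penalized least squares under a lower bound for $\|Kf\|$ by a norm of order $-t$, supplemented in white noise by Besov mapping properties. Such a bound, like the assumptions of [7, 12], forces the analyzing wavelets to lie in the range of $K^*$.

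**1.3. Wavelet Galerkin methods.** Cohen, Hoffmann and Reiß [4] avoided the computation of vaguelettes by a Galerkin discretization. Their operator is self-adjoint and elliptic, that is, $\langle Kf,f\rangle\sim\|f\|_{H^{-t/2}}^2$. Their Theorem 3.2 gives the rate

$$(\varepsilon\sqrt{|\log\varepsilon|})^{4s/(2s+2t+d)}$$

on balls of $B^s_{p,p}$ with $1/p=1/2+s/(2t+d)$. It requires two more hypotheses: $K$ is an isomorphism from $L^2$ onto $H^t$, and it maps $B^s_{p,p}$ onto $B^{s+t}_{p,p}$. Their Theorem 4.2, on an iterative estimator, builds on this result.

The closest later result is Theorem 5.1 of Hoffmann and Reiß [10], which also allows noise in the operator. It dispenses with the Besov mapping property and covers the dense and sparse zones for $p\ge1$. However, $K$ must still be self-adjoint, elliptic and continuous from $L^2$ to $H^t$, and the estimator depends on $s$.

These extra hypotheses are regularity theorems for $K$, and they fail in simple situations. Let $Kf=u$ solve

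$$-\operatorname{div}(a\nabla u)+u=f \tag{1.2}$$

on the torus, with $a$ measurable and bounded between two positive constants. Then $K$ is self-adjoint and elliptic with $t=2$. Take $d=1$ and a coefficient $a$ which has no continuous version on any interval. Since $au'$ is continuous, the range of $K$ contains no nonconstant $C^1$ function. Thus no $C^1$ wavelet has a vaguelette, and $K$ does not map $L^2$ into $H^2$.

**1.4. Our approach: Preconditioned thresholding.** We do not look for an unbiased estimate of each coefficient. We allow the estimates to be contaminated by other coefficients, provided that the contamination is a strict contraction in $L^2$. It can then be removed by feeding thresholded estimates back into the data. This gives three results.

1. For every elliptic $K$, symmetric or not, an explicit Galerkin estimator satisfies an oracle inequality (Theorems 3.3 and 4.1). It attains the classical rates adaptively on all wavelet balls of $B^s_{p,q}$ with $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$ (Theorem 3.4). This covers (1.2).
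2. For an arbitrary bounded $K$, the oracle inequality can be achieved at all confidence levels if and only if $K$ satisfies the stability inequality (S) of section 2 (Theorem 4.2). The Besov rates hold under (S) alone.
3. The feedback cannot be omitted. Given $p<2$ in the dense zone or on the critical line, there is a self-adjoint elliptic $K$ for which the estimator of [4, Theorem 3.2] is polynomially suboptimal. So is every linear inversion followed by fixed coordinatewise shrinkage (Theorem 5.1).

The rates themselves are those of [4, 7, 12]. They cannot be improved over the class of elliptic operators (Proposition 3.5).

Several ingredients are borrowed. Iterative thresholding for inverse problems appears in [4, 6], and geometrically decreasing thresholds are used by Ndaoud [13] in sparse regression. Our penalty is of the type used in [3, 12]. Approximate range conditions with a remainder smaller than one were used for deterministic $\ell^1$-regularization in [8, 9]. The construction in section 4.2 follows Power's proof [15] of Arveson's distance formula [2] from Parrott's theorem [14]. To our knowledge, its use as a preconditioner and the sweep of section 4.1 are new.

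Section 2 states the assumptions. Section 3 analyzes the iteration for a given preconditioner, which section 4 constructs. Section 5 contains the counterexample. The Besov computations and the minimax lower bounds are in Appendices A and B.

## 2. Assumptions on the operator $K$.

Let $(\psi_\lambda)_{\lambda\in\nabla}$ be a wavelet Riesz basis of $L^2(\Omega)$. Its level $\nabla_j=\{|\lambda|=j\}$, $j\ge0$, has $D_j\sim2^{dj}$ elements. We identify $f=\sum f_\lambda\psi_\lambda$ with its coefficients and write $X$ for $L^2(\Omega)$ with the equivalent Hilbert norm $\|f\|=(\sum f_\lambda^2)^{1/2}$. Brackets always denote the usual $L^2$ product.

For $\Lambda\subset\nabla$, let $f_\Lambda=\sum_{\lambda\in\Lambda}f_\lambda\psi_\lambda$. We write $Q_jf=f_{\nabla_j}$, $P_j=Q_0+\dots+Q_j$, $V_j=P_jX$ and $\nabla^J=\{|\lambda|\le J\}$. Smoothness is measured by

$$\|f\|_{H^{\alpha}}^2=\sum_\lambda2^{2\alpha|\lambda|}f_\lambda^2,\qquad \|f\|_{B^s_{p,q}}=\big\|(2^{js'}\|Q_jf\|_{\ell^p})_{j\ge0}\big\|_{\ell^q},\qquad s'=s+\frac d2-\frac dp.$$

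These are equivalent to the usual norms when the basis is regular enough and suitably adapted to the boundary. The constants in $\lesssim$ and $\sim$ never depend on $\varepsilon$, on the levels, or on $f$ within the class considered.

We call $K$ *elliptic* if $\Omega'=\Omega$ and, for some $\gamma,\Gamma>0$ and all $v,w\in X$,

$$\langle Kv,v\rangle\ge\gamma\|v\|^2_{H^{-t/2}},\qquad|\langle Kv,w\rangle|\le\Gamma\|v\|_{H^{-t/2}}\|w\|_{H^{-t/2}}. \tag{E}$$

For self-adjoint $K$ this is the ellipticity assumption of [4]. Our general assumption is that, for some $C_S\ge1$,

$$\|f\|\le C_S\big(2^{tj}\|Kf\|_Y+\|f-P_jf\|\big)\qquad\text{for all }f\in X,\ j\ge0. \tag{S}$$

It says that the data determine $f$ up to its distance from $V_j$, with noise amplification $2^{tj}$.

**Proposition 2.1.** *Condition (S) holds if, for some $\theta\in(0,1]$,*

$$\|f\|_{H^{-\theta t}}\lesssim\|Kf\|_Y^\theta\|f\|^{1-\theta}\qquad\text{for all }f\in X.$$

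*In particular, it follows from $\|f\|_{H^{-t}}\lesssim\|Kf\|_Y$, and also from the first inequality of (E).*

*Proof.* By Young's inequality,

$$\|P_jf\|\le2^{\theta tj}\|f\|_{H^{-\theta t}}\le C(2^{tj}\|Kf\|_Y)^\theta\|f\|^{1-\theta}\le\tfrac12\|f\|+C'2^{tj}\|Kf\|_Y.$$

Add $\|f-P_jf\|$ and absorb $\frac12\|f\|$. The two special cases are $\theta=1$ and, by Cauchy–Schwarz, $\theta=1/2$. □

The case $\theta=1$ contains the operators with a wavelet-vaguelette decomposition and those of [4, Appendix A].

## 3. Nonlinear estimation by preconditioned thresholding.

Fix a maximal level $J$. A bounded linear map $B:Y\to V_J$ is an *admissible preconditioner*, with constants $\rho<1$, $\beta$ and $b$, if

$$\|v-BKv\|\le\rho\|v\|\quad(v\in V_J),\qquad\|BK\|\le\beta,\qquad\|Q_jB\|\le b2^{tj}\quad(j\le J). \tag{3.1}$$

Since $B$ has finite rank, $Bg_\varepsilon$ is well defined. Exact vaguelettes correspond to $BK=P_J$.

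**3.1. Preliminaries: The thresholding operator.** Fix a confidence parameter $x\ge0$; the choice $x=0$ suffices for mean-square bounds. Let $\phi_j(N)=N\log(eD_j/N)$ and $\phi_j(0)=0$. For a finite set $\Lambda$ with $N_j$ elements at level $j$, put

$$\operatorname{pen}(\Lambda)=\sum_{j:\,N_j\ge1}2^{2tj}\big(\phi_j(N_j)+x\big).$$

As $\phi_j$ is increasing and concave on $[0,D_j]$, the penalty is monotone and subadditive. Moreover, $\phi_j(N)\ge\max\{N,\log(eD_j)\}$ for $1\le N\le D_j$. The oracle risk is

$$\mathcal R_J(f,\tau)=\min_{\Lambda\subset\nabla^J}\big\{\|f-f_\Lambda\|^2+\tau^2\operatorname{pen}(\Lambda)\big\},$$

and $\mathcal R_\infty$ denotes the infimum over all finite sets. If $2^{-tJ}\le\varepsilon$, a set containing an index of level greater than $J$ costs at least $1$, while the empty set costs $\|f\|^2$. Hence

$$\mathcal R_J(f,\varepsilon)\le\max\{1,\|f\|^2\}\,\mathcal R_\infty(f,\varepsilon)\qquad\text{if }2^{-tJ}\le\varepsilon. \tag{3.2}$$

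For $y\in V_J$ define $S_\tau(y)=y_{\hat A}$, where $\hat A$ attains the minimum in $\mathcal R_J(y,\tau)$. The minimization splits over the levels, and ties are broken by a fixed rule in each level. Thus $S_\tau$ keeps the largest coefficients of each level and is computed by sorting.

Choose $\nu\ge0$ with $\sum_j2^{2tj}(eD_j)^{-\nu}\le1$, and set $c_0=(4\nu+10)^{1/2}$.

**Lemma 3.1.** *Let $B$ be admissible and $z=\varepsilon B\dot W$. There is a random variable $Z\ge0$ with $P(Z>0)\le e^{-x}$ and $E(Z^2)\le4b^2\varepsilon^2$ such that*

$$\|z_A\|\le c_0b\varepsilon\sqrt{\operatorname{pen}(A)}+Z\qquad\text{for all }A\subset\nabla^J.$$

*Proof.* The Gaussian vector $\zeta=(b\varepsilon2^{tj})^{-1}Q_jz$ has covariance at most the identity. Therefore $E\exp(\|\zeta_A\|^2/4)\le2^{N/2}$ when $A\subset\nabla_j$ has $N$ elements. Let

$$Z_j=\max_{\emptyset\ne A\subset\nabla_j}\big(\|\zeta_A\|^2-c_0^2(\phi_j(\#A)+x)\big)_+.$$

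We have $\binom{D_j}N2^{N/2}\le e^{3\phi_j(N)/2}$. Markov's inequality and a union bound give, for $u\ge0$,

$$P(Z_j>u)\le e^{-x-u/4}\sum_{N=1}^{D_j}e^{-(\nu+1)\phi_j(N)}\le e^{-x-u/4}(eD_j)^{-\nu}.$$

The variable defined by $Z^2=b^2\varepsilon^2\sum_{j\le J}2^{2tj}Z_j$ has the required properties. □

The next lemma is deterministic. It matters that the factor in front of the perturbation $w$ can be made close to one, since $\rho$ may be close to one.

**Lemma 3.2.** *Let $h,z,w\in V_J$ and $0<\eta\le1/2$. Assume that $\|z_A\|\le\eta\tau\sqrt{\operatorname{pen}(A)}+Z$ for all $A\subset\nabla^J$. Put $y=h+z+w$ and $r=\mathcal R_J(h,\tau)^{1/2}$. Then*

$$\|S_\tau(y)-h\|\le\frac{\|w\|}{1-\eta}+4r+2Z,\qquad\tau\sqrt{\operatorname{pen}(\hat A)}\le2\|w\|+3r+2Z.$$

*Proof.* Let $\Lambda$ attain $\mathcal R_J(h,\tau)$, and write

$$\alpha=\|h-h_\Lambda\|,\qquad\pi=\tau\sqrt{\operatorname{pen}(\Lambda)},\qquad\hat\pi=\tau\sqrt{\operatorname{pen}(\hat A)},\qquad\Sigma=\|w\|+Z+\alpha+\pi.$$

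Comparing $\hat A$ with $\Lambda$ gives $\hat\pi^2\le\pi^2+\|y_{\hat A\setminus\Lambda}\|^2$. Since $\|y_{\hat A\setminus\Lambda}\|\le\alpha+\|w\|+\eta\hat\pi+Z$, we get $\hat\pi\le\Sigma/(1-\eta)$.

Comparing $\hat A$ with $U=\hat A\cup\Lambda$ gives $\|y_{\Lambda\setminus\hat A}\|\le\pi$, by subadditivity. Now

$$S_\tau(y)-h=(z+w)_U-y_{\Lambda\setminus\hat A}-(h-h_U),$$

and $\|z_U\|\le\eta(\hat\pi+\pi)+Z$. Hence

$$\|S_\tau(y)-h\|\le\Sigma+\eta\hat\pi+\eta\pi\le\frac\Sigma{1-\eta}+\eta\pi.$$

Both claims follow from $\alpha^2+\pi^2=r^2$ and $\eta\le1/2$. □

**3.2. The iteration.** Set

$$\omega=\max\{\tfrac12,\rho^{1/3}\},\qquad c_1=\max\Big\{1,\frac{c_0b}{1-\omega}\Big\},\qquad\tau_n=\max\{c_1\varepsilon,\ \omega^n/\varepsilon\}.$$

Then $\tau_n=c_1\varepsilon$ for $n\ge n_*:=\lceil2\log\varepsilon/\log\omega\rceil$. Starting from $f^0=0$, define

$$f^n=S_{\tau_n}\big(f^{n-1}+B(g_\varepsilon-Kf^{n-1})\big), \tag{3.3}$$

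and let $\Lambda^n$ be the support of $f^n$.

**Theorem 3.3.** *Let $B$ be admissible and $\|f\|\le1/\varepsilon$. Define*

$$\mathcal E=\sup_{n\ge n_*}\|f^n-f\|^2+\varepsilon^2\sup_{n\ge1}\operatorname{pen}(\Lambda^n).$$

*There is a constant $C$, depending only on $\rho,\beta,b,t$ and $(D_j)$, such that*

$$P\big(\mathcal E>C\mathcal R_J(f,\varepsilon)\big)\le e^{-x},\qquad E(\mathcal E)\le C\big(\mathcal R_J(f,\varepsilon)+\varepsilon^2\big).$$

*Proof.* Put $h=P_Jf$, $e_n=\|f^n-h\|$ and $r_n=\mathcal R_J(f,\tau_n)^{1/2}$. Then $\|f-h\|\le r_n$ and $\mathcal R_J(h,\tau_n)\le r_n^2$. Also $r_{n-1}\le r_n/\omega$, because $\tau_{n-1}\le\tau_n/\omega$.

The argument of $S_{\tau_n}$ in (3.3) is $h+z+w$, where $z=\varepsilon B\dot W$ and

$$w=(I-BK)(f^{n-1}-h)+BK(f-h),\qquad\|w\|\le\rho e_{n-1}+\beta r_n.$$

By Lemma 3.1 and the choice of $c_1$, Lemma 3.2 applies at every step with $\eta=1-\omega$ and the same $Z$. Since $\rho\le\omega^3$,

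$$e_n\le\omega^2e_{n-1}+(2\beta+4)r_n+2Z.$$

Every nonempty set satisfies $\tau_0^2\operatorname{pen}(\Lambda)\ge\varepsilon^{-2}\ge\|f\|^2$, so $r_0=\|f\|\ge e_0$. By induction,

$$e_n\le\frac{2\beta+4}{1-\omega}(r_n+Z)\qquad\text{for all }n\ge0.$$

For $n\ge n_*$ we have $r_n^2\le c_1^2\mathcal R_J(f,\varepsilon)$, and hence $\|f^n-f\|^2\lesssim\mathcal R_J(f,\varepsilon)+Z^2$.

For every $n\ge1$, the second bound of Lemma 3.2 gives $\tau_n^2\operatorname{pen}(\Lambda^n)\lesssim r_n^2+Z^2$. The function $\tau\mapsto\tau^{-2}\mathcal R_J(f,\tau)$ is nonincreasing and $\tau_n\ge\varepsilon$. Thus $\varepsilon^2\operatorname{pen}(\Lambda^n)\lesssim\mathcal R_J(f,\varepsilon)+Z^2$ as well. Lemma 3.1 concludes the proof. □

**3.3. Rates over Besov balls.** Let $\mathcal B=\{f:\|f\|_{B^s_{p,q}}\le M\}$, where $M>0$, $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$. With $L=|\log\varepsilon|$, define

$$\varphi_\varepsilon=\begin{cases}\varepsilon^{4s/(2s+2t+d)}&\text{if }\frac1p<\frac12+\frac s{2t+d}\quad\text{(dense zone)},\\[2pt](\varepsilon^2L)^{2s/(2s+2t+d)}L^{(1-p/q)_+}&\text{if }\frac1p=\frac12+\frac s{2t+d}\quad\text{(critical line)},\\[2pt](\varepsilon^2L)^{s'/(s'+t)}&\text{if }\frac1p>\frac12+\frac s{2t+d}\quad\text{(sparse zone)}.\end{cases}$$

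The rate of [4] is the critical case with $q=p$.

**Theorem 3.4.** *Take $x=0$ and $2^{-tJ}\le\varepsilon$, and let $B$ be admissible with constants independent of $\varepsilon$. For each ball $\mathcal B$ as above, all sufficiently small $\varepsilon$ and all $n\ge n_*$,*

$$\sup_{f\in\mathcal B}E\|f^n-f\|^2\lesssim\varphi_\varepsilon,\qquad\sup_{f\in\mathcal B}E\Big(\sup_{k\ge1}\#\Lambda^k\Big)\lesssim(\varphi_\varepsilon/\varepsilon^2)^{d/(2t+d)}.$$

*The estimator does not depend on $s,p,q,M$.*

*Proof.* The ball is bounded in $X$, and Appendix A shows that $\mathcal R_\infty(f,\varepsilon)\lesssim\varphi_\varepsilon$ on it. As $\varepsilon^2\lesssim\varphi_\varepsilon$, Theorem 3.3 and (3.2) give $E(\mathcal E)\lesssim\varphi_\varepsilon$.

At least half of the elements of any finite set $\Lambda$ satisfy $2^{d|\lambda|}\gtrsim\#\Lambda$. Therefore

$$\operatorname{pen}(\Lambda)\ge\sum_{\lambda\in\Lambda}2^{2t|\lambda|}\gtrsim(\#\Lambda)^{(2t+d)/d},$$

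and Jensen's inequality gives the second bound. □

*Remark.* On the critical line, the second bound is $\varepsilon^{-2d/(2s+2t+d)}$ up to a power of $L$. This is the size of the active sets predicted heuristically in [4, (4.36)]. Here it is proved for all iterates of (3.3).

The following lower bounds are proved in Appendix B.

**Proposition 3.5.** *As $\varepsilon\to0$, we have $\inf_{\hat f}\sup_{f\in\mathcal B}E\|\hat f-f\|^2\gtrsim\varphi_\varepsilon$ in each of the following cases:*

(a) $\|Kf\|_Y\lesssim\|f\|_{H^{-t}}$ *for all $f$;*

(b) *$K$ satisfies (E) and $t<d$;*

(c) *$K$ satisfies (E) and $(s,p)$ is in the dense zone.*

By duality, case (a) contains the elliptic operators of [4, Theorem 3.2] and [10]. For an individual elliptic operator with $t\ge d$ that does not satisfy (a), we claim a matching lower bound only in the dense zone.

## 4. Construction of the preconditioner.

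**4.1. Elliptic operators: A Galerkin sweep.** Assume (E). For $g\in Y$, let $G_kg\in V_k$ be the unique solution of

$$\langle KG_kg,v\rangle=\langle g,v\rangle\qquad\text{for all }v\in V_k.$$

Put $\kappa=\Gamma/\gamma$ and choose an integer $m\ge0$ with $\kappa^22^{-tm}\le(2^t-1)/4$. We read level $j$ from a Galerkin solution computed $m$ levels further:

$$B=\sum_{j=0}^JQ_jG_{k(j)},\qquad k(j)=\min\{j+m,J\}. \tag{4.1}$$

For this $B$ the iteration reduces to a single sweep. Define $\hat f\in V_J$ successively for $j=J,J-1,\dots,0$ by

$$Q_j\hat f=S_{c_1\varepsilon}\Big(Q_jG_{k(j)}\Big(g_\varepsilon-K\sum_{k(j)<i\le J}Q_i\hat f\Big)\Big). \tag{4.2}$$

**Theorem 4.1.** *Under (E), the map (4.1) is admissible with $\rho=1/2$ and with $\beta,b$ independent of $J$. Moreover, $f^n=\hat f$ for $n\ge n_*+J$. In particular, $\hat f$ satisfies the error bounds of Theorem 3.3. If $x=0$ and $2^{-tJ}\le\varepsilon$, then, as $\varepsilon\to0$,*

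$$\sup_{f\in\mathcal B}E\|\hat f-f\|^2\lesssim\varphi_\varepsilon$$

*for every ball $\mathcal B$ of section 3.3.*

*Proof.* Write $|v|=\|v\|_{H^{-t/2}}$. Testing the Galerkin equation with its solution gives $|G_kKw|\le\kappa|w|$. Also, $G_kK$ is the identity on $V_k$. Thus, for $j\le k$,

$$Q_j(G_kKv-v)=Q_jG_kK(v-P_kv). \tag{4.3}$$

Since $\|Q_ju\|\le2^{tj/2}|u|$, it follows that

$$\|Q_j(BKv-v)\|^2\le\kappa^2\sum_{i>k(j)}2^{-t(i-j)}\|Q_iv\|^2,\qquad j\le J.$$

We sum over $j$. If $v\in V_J$, only terms with $i-j>m$ occur, so

$$\|BKv-v\|^2\le\frac{\kappa^22^{-tm}}{2^t-1}\|v\|^2\le\tfrac14\|v\|^2.$$

For general $v$, only terms with $i>j$ occur, so $\|BK\|\le1+\kappa(2^t-1)^{-1/2}$.

Next let $u=G_kg$, and let $c_\psi$ be such that $\|v\|_{L^2}\le c_\psi\|v\|$. Then

$$\gamma|u|^2\le\langle g,u\rangle\le c_\psi2^{tk/2}\|g\|_Y|u|.$$

Hence $\|Q_ju\|\le c_\psi\gamma^{-1}2^{t(j+k)/2}\|g\|_Y$, and (3.1) holds with $b=c_\psi\gamma^{-1}2^{tm/2}$.

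Finally, (4.3) gives

$$Q_j\big(v+B(g_\varepsilon-Kv)\big)=Q_jG_{k(j)}\big(g_\varepsilon-K(v-P_{k(j)}v)\big).$$

The right-hand side involves only levels of $v$ greater than $k(j)\ge j$. As $S_\tau$ acts level by level, downward induction on $j$ shows that $Q_jf^n=Q_j\hat f$ for $n\ge n_*+J-j$. □

*Remark.* The sweep solves one Galerkin system per level. The dimensions of these systems add up to $O(\dim V_J)$, and their condition numbers are bounded after symmetric diagonal scaling. The feedback uses once each column of the stiffness matrix indexed by the support of $\hat f$. We do not claim a cost proportional to the size of this support, as discussed in [4] for compressible matrices.

**4.2. General operators: A characterization.** We use the following theorem of Parrott [14]. Suppose that three blocks of a $2\times2$ operator matrix between Hilbert spaces are given, forming one row and one column, each of norm at most $\rho$. Then the fourth block can be chosen so that the whole matrix has norm at most $\rho$.

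**Theorem 4.2.** *For a bounded linear operator $K:X\to Y$, the following are equivalent.*

(i) *$K$ satisfies (S).*

(ii) *For every $J$ there is an admissible preconditioner, with constants independent of $J$.*

(iii) *There is a constant $C$ such that, for every $\varepsilon\in(0,1/2]$ and $x\ge0$, some estimator $\hat f$ satisfies*

$$P_f\big(\|\hat f-f\|^2>C\mathcal R_\infty(f,\varepsilon)\big)\le e^{-x}\qquad\text{whenever }\|f\|\le1.$$

*Under (S) one may take $\rho=(1-(2C_S)^{-2})^{1/2}$, $\beta=2$ and $b=4C_S$. In particular, (S) suffices for the conclusions of Theorem 3.4.*

*Proof.* (i) ⇒ (ii). Let $\mu_j=2^{-tj}/(2C_S)$. Let $E_j$ be the spectral projector of $K^*K$ for $[\mu_j^2,\infty)$, and put $F_j=I-E_j$. The projectors $F_j$ decrease with $j$.

If $f=F_jf$, then $\|Kf\|_Y\le\mu_j\|f\|$, and (S) gives $\|f\|\le2C_S\|f-P_jf\|$. By Pythagoras' theorem,

$$\|P_jF_j\|\le\rho\qquad\text{for all }j. \tag{4.4}$$

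We construct operators $R_j:X\to V_j$ such that

$$\|R_j\|\le\rho,\qquad R_jF_j=P_jF_j,\qquad P_kR_j=R_k\quad(k\le j).$$

Take $R_0=P_0F_0$. Given $R_j$, use the orthogonal decompositions $X=F_{j+1}X\oplus E_{j+1}X$ and $V_{j+1}=V_j\oplus Q_{j+1}X$, and consider

$$R_{j+1}=\begin{pmatrix}R_jF_{j+1}&R_jE_{j+1}\\Q_{j+1}F_{j+1}&*\end{pmatrix}.$$

The first row is $R_j$. Since $R_jF_{j+1}=R_jF_jF_{j+1}=P_jF_{j+1}$, the first column is $P_{j+1}F_{j+1}$. Both have norm at most $\rho$, by the induction hypothesis and (4.4). Parrott's theorem supplies the missing block and completes the induction.

Now put $T=P_J-R_J$. Then $\|T\|\le2$, and $P_jTF_j=0$ for $j\le J$. The truncated inverse $K^\dagger=(K^*K)^{-1}E_JK^*$ satisfies $K^\dagger K=E_J$ and $\|E_jK^\dagger\|\le1/\mu_j$. Define $B=TK^\dagger$. Then

$$BK=TE_J=T=P_J-R_J,\qquad\|P_jB\|=\|P_jTE_jK^\dagger\|\le4C_S2^{tj},$$

which proves (3.1).

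(ii) ⇒ (iii). Choose $J$ with $2^{-tJ}\le\varepsilon$ and apply Theorem 3.3 and (3.2).

(iii) ⇒ (i). Fix $j$, a function $f$ with $\|f\|=1$, and $\delta>\|Kf\|_Y$. Take $x$ large and $\varepsilon=\delta/\sqrt x$. Since $\mathcal R_\infty(0,\varepsilon)=0$, the estimator in (iii) satisfies $P_0(\hat f\ne0)\le e^{-x}$.

The likelihood ratio $dP_f/dP_0$ has second moment $\exp(\|Kf\|_Y^2/\varepsilon^2)$ under $P_0$. By Cauchy–Schwarz,

$$P_f(\hat f\ne0)\le\exp\Big(-\frac x2\big(1-\|Kf\|_Y^2/\delta^2\big)\Big),$$

which tends to zero as $x\to\infty$. For large $x$, there is therefore positive $P_f$-probability that $\hat f=0$ and that the oracle inequality holds. Evaluating the oracle at $\Lambda=\nabla^j$, we obtain

$$1\le C\Big(\|f-P_jf\|^2+\frac{\delta^2}x\sum_{k\le j}2^{2tk}(D_k+x)\Big).$$

Letting $x\to\infty$ and then $\delta\downarrow\|Kf\|_Y$ gives (S). □

*Remark.* Unlike (4.1), this preconditioner requires spectral projectors of $K^*K$. It does not depend on the data. Note also that the necessity statement concerns (iii); we do not assert that the mean-square rates alone imply (S).

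## 5. An example.

In this section the basis is orthonormal. We call an estimator *one-pass* if

$$\hat f_\lambda=\chi_\lambda(\langle g_\varepsilon,u_\lambda\rangle)$$

for deterministic unit vectors $u_\lambda\in Y$ and measurable functions $\chi_\lambda$. Both may depend on $K$, $\varepsilon$ and $\mathcal B$. This includes vaguelette thresholding with fixed thresholds and, for a known operator, Nonlinear Estimation I of [10].

The estimator of [4, Theorem 3.2] proceeds in the opposite order. It thresholds the coefficients $\langle g_\varepsilon,\psi_\lambda\rangle$, $|\lambda|<J$, at $8\varepsilon\sqrt L$, with $2^{-tJ}\le\varepsilon$, and then solves the Galerkin system.

**Theorem 5.1.** *Let $\mathcal B$ be a ball of section 3.3 with $p<2$, in the dense zone or on the critical line. Put $\theta=2(s-s')/(t+2s')>0$. There is a self-adjoint operator satisfying (E) with $\gamma=1/2$ and $\Gamma=3/2$ for which, as $\varepsilon\to0$, every one-pass estimator and the estimator of [4, Theorem 3.2] satisfy*

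$$\sup_{f\in\mathcal B}E\|\hat f-f\|^2\gtrsim\varepsilon^{4s/(2s+2t+d+t\theta)}. \tag{5.1}$$

For the same operator, the sweep (4.2) attains $\varphi_\varepsilon$, which is smaller by a power of $\varepsilon$.

*Proof.* In each level choose disjoint sets $I_j,I'_j$ of cardinality $\lfloor c2^{dj}\rfloor$, with $c>0$ small. Let $k=j+\lfloor\theta j\rfloor$, and fix an injection $\lambda\mapsto\lambda'$ from $I_j$ into $I'_k$. Since $j\mapsto k$ is injective, the pairs $\{\lambda,\lambda'\}$ are disjoint. With $r=2^{-t(k-j)/2}$, define

$$K\psi_\lambda=2^{-tj}\Big(\psi_\lambda+\frac r2\psi_{\lambda'}\Big),\qquad K\psi_{\lambda'}=2^{-tj}\Big(\frac r2\psi_\lambda+r^2\psi_{\lambda'}\Big).$$

For unpaired indices put $K\psi_\mu=2^{-t|\mu|}\psi_\mu$. This operator is symmetric. The inequality $|rv_\lambda v_{\lambda'}|\le\frac12(v_\lambda^2+r^2v_{\lambda'}^2)$ gives (E) with the stated constants.

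Choose $j$ with $2^{-j(2s+2t+d+t\theta)}\sim\varepsilon^2$, so that the right-hand side of (5.1) is of order $2^{-2sj}$. Put $\delta=c'2^{-j(s+d/2)}$. For $c'$ small, we have $\delta r2^{-tj}\le\varepsilon$, and $\mathcal B$ contains all the functions

$$f^\xi=\delta\sum_{\lambda\in I_j}\xi_\lambda\psi_\lambda,\qquad\xi\in\{0,1\}^{I_j}.$$

Note that $\delta^2\#I_j\sim2^{-2sj}$.

Consider a one-pass estimator. For $\lambda\in I_j$, let $\alpha_\lambda=\langle K\psi_\lambda,u_\lambda\rangle$ and $\alpha'_\lambda=\langle K\psi_{\lambda'},u_\lambda\rangle$. Since $K\psi_{\lambda'}-\frac r2K\psi_\lambda=\frac34r^22^{-tj}\psi_{\lambda'}$,

$$\Big|\alpha'_\lambda-\frac r2\alpha_\lambda\Big|\le\frac34r^22^{-tj}. \tag{5.2}$$

Suppose first that $|\alpha_\lambda|\le3r2^{-tj}$ for all $\lambda\in I_j$. Draw $\xi$ uniformly. Given the other coordinates, changing $\xi_\lambda$ shifts the mean of $\langle g_\varepsilon,u_\lambda\rangle$ by at most $3\varepsilon$. The Bayes risk for $f_\lambda$ is then bounded below by a constant times $\delta^2$. Summing over $I_j$ gives (5.1).

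Otherwise, $|\alpha_\lambda|>3r2^{-tj}$ for some $\lambda$, and (5.2) gives $r/4\le|\alpha'_\lambda/\alpha_\lambda|\le3r/4$. The two functions

$$M2^{-ks'}\psi_{\lambda'}\qquad\text{and}\qquad M2^{-ks'}(\alpha'_\lambda/\alpha_\lambda)\psi_\lambda$$

belong to $\mathcal B$ and give the same law to $\hat f_\lambda$. Their coefficients at $\lambda$ differ by at least $Mr2^{-ks'}/4$. The maximal risk is thus at least a constant times

$$r^22^{-2ks'}\ge2^{-j(t\theta+2s'+2s'\theta)}=2^{-2sj}.$$

For the estimator of [4], take $\xi\equiv1$. Since $t\theta/2<s$, we have $2^{tk}=o(1/\varepsilon)$, so $k<J$ for small $\varepsilon$. For $\lambda\in I_j$, the coefficient $\langle g_\varepsilon,\psi_{\lambda'}\rangle$ has mean at most $\varepsilon/2$. It is therefore set to zero with probability at least $1/2$. In that case the Galerkin equation of index $\lambda'$ reads $\hat f_\lambda/2+r\hat f_{\lambda'}=0$. The squared error on the pair is then at least

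$$(\hat f_\lambda-\delta)^2+\hat f_\lambda^2/4\ge\delta^2/5.$$

Summing over $I_j$ gives (5.1) again. □

*Remark.* Theorem 5.1 does not cover the iteration of [4, section 4]. However, its analysis uses an $\ell^2$ contraction for the stiffness matrix with rows scaled by $2^{t|\lambda|}$. In this example that matrix has the unbounded entries $1/(2r)$, so the contraction fails.

## Appendix A. The oracle risk on Besov balls.

We prove that $\mathcal R_\infty(f,\varepsilon)\lesssim\varphi_\varepsilon$ on $\mathcal B$ when $x=0$, by standard computations (compare [12]). Put $\varepsilon_j=2^{tj}\varepsilon$ and

$$\mathcal R^{(j)}=\min_{A\subset\nabla_j}\big\{\|Q_jf-f_A\|^2+\varepsilon_j^2\phi_j(\#A)\big\}\le\min\{D_j\varepsilon_j^2,\|Q_jf\|^2\}.$$

Then $\mathcal R_\infty\le\sum_j\mathcal R^{(j)}$. Choose integers $j_*$ and $j_+$ with

$$2^{-j_*(s+t+d/2)}\sim\varepsilon,\qquad2^{-j_+(s'+t)}\sim\varepsilon\sqrt L.$$

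If $p\ge2$, Hölder's inequality gives $\|Q_jf\|^2\lesssim2^{-2sj}$. Splitting the sum at $j_*$ proves the claim.

Let $p<2$, and put $a_j=2^{js'}\|Q_jf\|_{\ell^p}$ and $\Delta=ps'-t(2-p)$. The dense, critical and sparse cases correspond to $\Delta>0$, $\Delta=0$ and $\Delta<0$. Maximizing over $N$ shows that $\phi_j(N)\le uN+D_je^{-u}$ for $u>0$. Keeping the coefficients with $f_\lambda^2>u\varepsilon_j^2$, we get

$$\mathcal R^{(j)}\le\sum_{|\lambda|=j}\min\{f_\lambda^2,u\varepsilon_j^2\}+D_j\varepsilon_j^2e^{-u}\lesssim a_j^p2^{-j\Delta}(u\varepsilon^2)^{1-p/2}+\varepsilon^22^{(2t+d)j}e^{-u}. \tag{A.1}$$

If $\Delta>0$, use the bound $D_j\varepsilon_j^2$ for $j\le j_*$, and (A.1) with $u=(2t+d)(j-j_*)$ for $j>j_*$. The total is at most a constant times

$$\varepsilon^22^{(2t+d)j_*}+\varepsilon^{2-p}2^{-j_*\Delta}\sim2^{-2sj_*}\sim\varphi_\varepsilon,$$

because $\Delta+(2-p)(s+t+d/2)=2s$.

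If $\Delta\le0$, use $\|Q_jf\|^2\le M^22^{-2js'}$ for $j>j_+$, and (A.1) with $u=(2t+d)j_+\sim L$ for $j\le j_+$. This gives

$$\mathcal R_\infty\lesssim2^{-2s'j_+}+\varepsilon^2+(\varepsilon^2L)^{1-p/2}\sum_{j\le j_+}a_j^p2^{-j\Delta}.$$

For $\Delta<0$, the last term is $O(2^{-2s'j_+})$, since $\Delta+(2-p)(s'+t)=2s'$. For $\Delta=0$, the sum is $O(L^{(1-p/q)_+})$ by Hölder's inequality, and

$$1-\frac p2=\frac{s'}{s'+t}=\frac{2s}{2s+2t+d}.$$

In both cases we obtain $\varphi_\varepsilon$. □

## Appendix B. Proof of Proposition 3.5.

We use Fano's inequality and the Gaussian bound on mutual information [5]. Under (E), the block $(\langle K\psi_\lambda,\psi_\mu\rangle)_{|\mu|=k,|\lambda|=j}$ has norm at most $\Gamma2^{-t(j+k)/2}$ and rank at most $\min\{D_j,D_k\}$. We also have $\|g\|_Y^2\sim\sum_\mu\langle g,\psi_\mu\rangle^2$.

**Cases (a) and (b).** In both cases,

$$\sum_{|\lambda|=j}\|K\psi_\lambda\|_Y^2\lesssim2^{(d-2t)j}.$$

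This is immediate in (a). In (b), the sum is bounded by a constant times $\sum_k2^{d\min\{j,k\}}2^{-t(j+k)}$, and $t<d$. Hence at least half of the indices of level $j$ satisfy $\|K\psi_\lambda\|_Y\le C2^{-tj}$.

Choose a finite set $\mathcal J$ of levels and integers $1\le N_j\le D_j/8$ for $j\in\mathcal J$. From these indices form $N_j$ disjoint blocks of size $\ell_j=\lfloor D_j/(2N_j)\rfloor\ge4$. Independently in each block, place one coefficient

$$\delta_j=c\varepsilon2^{tj}\sqrt{\log\ell_j}$$

at a uniformly random position. All other coefficients are zero.

Condition on all blocks but one. For $c$ small, each of the $\ell_j$ possible laws has Kullback–Leibler divergence at most $\frac14\log\ell_j$ from the law in which that block is empty. By Fano's inequality, any rule misidentifies the position with probability at least $1/4$. The alternatives are at distance $\sqrt2\,\delta_j$, so the Bayes risk is at least $\frac18\sum_{j\in\mathcal J}N_j\delta_j^2$. The prior is supported in $\mathcal B$ if

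$$\big\|(2^{js'}N_j^{1/p}\delta_j)_{j\in\mathcal J}\big\|_{\ell^q}\le M. \tag{B.1}$$

We make the following choices.

- In the dense zone, take $\mathcal J=\{j_*\}$ and $N_j=\lfloor D_j/8\rfloor$.
- In the sparse zone, and on the critical line with $q\le p$, take $\mathcal J=\{j_+\}$ and $N_j=1$.
- On the critical line with $q>p$, fix $p/(2t+d)<\theta_1<\theta_2<p/(2t)$. Take all levels with $\varepsilon^{-\theta_1}\le2^j\le\varepsilon^{-\theta_2}$, and
$$N_j=\lfloor(\varepsilon^2L)^{-p/2}L^{-p/q}2^{-2tj}\rfloor.$$
For small $\varepsilon$ we have $1\le N_j\le D_j/8$, $\log\ell_j\sim L$ and $\#\mathcal J\sim L$. Since $s'+t=2t/p$, each entry in (B.1) is $O(cL^{-1/q})$.

In each case (B.1) holds for $c$ small, and $\sum_jN_j\delta_j^2\sim\varphi_\varepsilon$.

**Case (c).** Take $j=j_*$. By the block bounds, $KQ_j$ is within $C2^{-t(j+k)/2}$ of an operator of rank $O(2^{dk})$, for every $k$. Its norm is $O(2^{-tj/2})$. Its singular values therefore satisfy

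$$\sigma_i^2\lesssim2^{-2tj}(D_j/i)^{t/d},\qquad1\le i\le D_j.$$

Let $f=\delta\sum_{|\lambda|=j}\xi_\lambda\psi_\lambda$, with independent uniform signs $\xi_\lambda$ and $\delta=c\varepsilon2^{tj}$. For $c$ small, $f\in\mathcal B$, and the mutual information between $\xi$ and the data is at most

$$\frac12\sum_{i\le D_j}\log\Big(1+\frac{\delta^2\sigma_i^2}{\varepsilon^2}\Big)\le\frac{D_j}2\int_0^1\log(1+Cc^2u^{-t/d})\,du\le\frac{D_j}{10}.$$

Let $\bar p$ be the average probability that the sign of $\hat f_\lambda$ differs from $\xi_\lambda$, and let $H$ be the binary entropy. By independence, Fano's inequality and concavity, the mutual information is at least $D_j(\log2-H(\bar p))$. Since $\log2-H(1/4)>1/10$, we have $\bar p>1/4$. The Bayes risk is thus at least $D_j\delta^2/4\sim\varphi_\varepsilon$. □
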